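# SHARP BOUNDS ON THE ORDER OF SELECTIVE OPTIMALITY CONDITIONS IN TWO-LEVEL SEMI-INFINITE AND INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cánovas, López, Mordukhovich, and Parra obtained necessary optimality conditions for minimizing a cost $\varphi(p,x)$ under infinitely many linear inequalities, where $p$ is chosen at an upper level and $x$ at a lower level. We determine how well these conditions, or any others of a given order, can detect that $p\in\mathbb R^m$ should be changed. A condition has order $j$ if it is unaffected by $C^j$ perturbations of the cost that vanish to order $j$ at the point tested. It is selective if, in every program, it accepts a lower-level solution for only a null set of the parameters at which the optimal value has a nonzero gradient. For $x\in\mathbb R^n$ and costs having Fréchet upper subgradients everywhere, the least order of a selective condition is $1$ when $n\le3$ and $n-1$ when $n\ge4$. For locally Lipschitzian costs it is $n$. For $n\ge2$ we also find, at every order, the least worst-case Hausdorff dimension of the wrongly accepted parameters. The main lower bound uses a concave quadratic cost, a compact index set, continuous data, and the strong Slater condition. When $x$ ranges over any infinite-dimensional Banach space, one such program defeats all conditions of finite order that are valid for polynomial costs.

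**Key words.** semi-infinite and infinite programming, two-level optimization, higher-order optimality conditions, upper subdifferentials, value functions, Hausdorff measure

**AMS subject classifications.** 90C34, 90C31, 90C46, 49J52, 28A78

## 1. Introduction

We study the programs

$$\text{minimize }\varphi(p,x)\ \text{ subject to }\ x\in\mathcal F(p),\tag{1.1}$$

$$\mathcal F(p):=\{x\in X\mid\langle a_t^*,x\rangle\le b_t+\langle c_t^*,p\rangle,\ t\in T\}.\tag{1.2}$$

Here $p\in\mathbb R^m$, $X$ is a Banach space, $\varphi$ is real-valued, and $T$ is any set. Cánovas, López, Mordukhovich, and Parra [6] derived lower and upper subdifferential optimality conditions for this model; convex and nonconvex constraints were treated later in [7, 16]. As explained in [6], the model describes a two-level design. The lower level computes

$$\mu(p):=\inf_{x\in\mathcal F(p)}\varphi(p,x),\qquad S(p):=\{x\in\mathcal F(p)\mid\varphi(p,x)=\mu(p)\},$$

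and the upper level minimizes $\mu$.

Suppose that the lower level has been solved globally, so that $x\in S(p)$, and that $\nabla\mu(p)\ne0$. The design can then be improved at a linear rate, and a useful optimality condition should reject $(p,x)$, at least for almost every such $p$. We call a condition *selective* if it does so in every program.

We show that the upper subdifferential condition of [6] is selective for $\dim X\le3$ whenever the cost has upper subgradients. For $\dim X\ge4$ it is not, and no condition of order below $\dim X-1$ is selective either. Specifically, let $m=1$ and $n\ge\max\{4,j+2\}$. We construct a system in $\mathbb R^n$ such that the cost

$$p+x_n-x_1^2-\dots-x_{n-1}^2$$

has the value function $\mu(p)=p$ on $[0,1]$. Only $p=0$ is optimal. Nevertheless, *every* lower-level solution at *every* $p\in[0,1]$ satisfies *every* necessary condition of order $j$ that is valid for $C^j$ costs.

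The following table summarizes the results for $X=\mathbb R^n$. Its last column gives the worst-case Hausdorff dimension of the wrongly accepted parameters for the best condition of order $j$, when $n\ge2$.

| Costs | Least selective order | Dimension at order $j$ |
|---|---|---|
| upper subdifferentiable | $1$ if $n\le3$; $n-1$ if $n\ge4$ | $\min\{m,\ m-1+(n-1)/\max\{j,2\}\}$ |
| locally Lipschitzian | $n$ | $\min\{m,\ m-1+n/j\}$ |

In the first row, the bound for both $j=1$ and $j=2$ is attained by [6, Theorem 4.1]. In this sense no second-order condition improves on that theorem.

The closest earlier work concerns first-order formulas for value functions. Almost-everywhere envelope theorems are given in [12], and upper subgradient estimates in [15]. Pauwels [18] justified the first-order parametric optimality formula for definable data and gave a counterexample with a nonsmooth Lipschitz function of two variables. Constrained definable programs are treated in [4]. Hardness results of a different kind, for bilevel programs with two distinct objectives, appear in [3]. We know of no earlier result relating the order of an arbitrary necessary condition to the lower-level dimension.

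Our methods come from the theory of critical values. The Cantor coding in section 3 is the idea behind Whitney's example [20]. The covering lemma in section 4 is an anisotropic form of endpoint arguments for Sard's theorem; see [2, 17]. The exponent $(n-1)/2$ and a transition between dimensions three and four also occur for critical values of distance functions [8, 9, 19], and Sard theorems for semi-infinite programming are given in [1]. Those results measure sets of critical values. We measure sets of parameters, and our thresholds do not depend on $m$.

Section 2 gives the definitions. Section 3 proves the lower bounds, section 4 the matching upper bounds, and section 5 the result for infinite programs.

We write $z=(p,x)$ and denote the first coordinate of $p$ by $p_1$. The symbol $|\cdot|$ denotes Euclidean and Hilbert norms. By $\mathcal H^s$ we mean $s$-dimensional Hausdorff outer measure, so no measurability is presupposed; see [11] for the measure theory used. A system (1.2) is called *regular* if $T$ is a compact metric space, the data are norm continuous in $t$, and the strong Slater condition holds:

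$$\sup_{t\in T}\big[\langle a_t^*,\hat x\rangle-\langle c_t^*,\hat p\rangle-b_t\big]<0\quad\text{for some }(\hat p,\hat x).$$

## 2. Optimality tests and spurious parameters

The Fréchet upper subdifferential $\widehat\partial^+\varphi(\bar z)$ consists of those $z^*$ for which

$$\varphi(z)\le\varphi(\bar z)+\langle z^*,z-\bar z\rangle+o(\|z-\bar z\|).$$

Let $\mathcal U$ be the class of costs for which this set is nonempty at every point. It contains all Fréchet differentiable costs and all continuous concave ones. Let $\mathcal L$ be the class of locally Lipschitzian costs.

The set $\operatorname{gph}\mathcal F$ is convex. The asymptotic inclusion [6, (3.4)] for a pair $(p^*,x^*)$ at $\bar z=(\bar p,\bar x)$ is equivalent to

$$\langle p^*,p-\bar p\rangle+\langle x^*,x-\bar x\rangle\ge0\quad\text{for all }(p,x)\in\operatorname{gph}\mathcal F.\tag{2.1}$$

The *upper condition* [6, Theorem 4.1] requires (2.1) for every upper subgradient. The *lower condition* [6, Theorem 3.2] requires it for some limiting subgradient.

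**Definition 2.1** (tests of order $j$). Let $j\ge1$ be an integer and $\mathcal K$ a class of costs. A *test of order $j$ for $\mathcal K$* is a rule that accepts or rejects each triple consisting of a system (1.2), a cost $\varphi\in\mathcal K$, and a point $\bar z\in\operatorname{gph}\mathcal F$, subject to two requirements:

(a) Local minimizers of (1.1) are accepted.

(b) Two costs in $\mathcal K$ receive the same verdict at $\bar z$ if their difference is a $C^j$ function whose derivatives of orders $0,\dots,j$ vanish at $\bar z$.

A test may use complete information about the constraints and need not be computable. A test of order $j$ is also a test of every higher order, and it restricts to any smaller class of costs.

In finite dimensions, the upper and lower conditions are tests of order one for $\mathcal U$ and $\mathcal L$, respectively, by the sum rules with a smooth summand [14]. Second-order necessary conditions such as those in [5], including their terms for the curvature of the feasible set, give tests of order two for $C^2$ costs. A condition that needs a constraint qualification is understood to accept whenever the qualification fails.

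Our positive results use the test $\mathcal T_j$, which accepts $\bar z$ when

$$\varphi(z)\ge\varphi(\bar z)-o(\|z-\bar z\|^j)\quad\text{as }z\to\bar z\text{ in }\operatorname{gph}\mathcal F.\tag{2.2}$$

By Taylor's formula it has order $j$ for any class of costs. We call $\bar z$ *$r$-stationary* if, for some $C$, we have $\varphi(z)\ge\varphi(\bar z)-C\|z-\bar z\|^r$ for all feasible $z$ near $\bar z$. Points accepted by $\mathcal T_j$ are $j$-stationary.

**Definition 2.2** (spurious parameters and selectivity). Given a test and a program, a parameter $p$ is *spurious* if $\mu$ is finite near $p$ and differentiable at $p$, $\nabla\mu(p)\ne0$, and the test accepts $(p,x)$ for some $x\in S(p)$. The test is *selective* if the spurious parameters form a Lebesgue null set for every system and every cost in its class.

In finite dimensions, if $\varphi\in\mathcal L$ and $\operatorname{gph}\mathcal F$ is bounded, then $\mu$ is locally Lipschitzian on the interior of $\operatorname{dom}\mathcal F$. In that case the differentiability requirement excludes only a null set of feasible parameters.

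The first assertion of the next lemma is the convex-graph case of an estimate in [15].

**Lemma 2.3** (two normals at a spurious parameter). *Let $x\in S(p)$ and $(p^*,x^*)\in\widehat\partial^+\varphi(p,x)$. If $\mu$ is finite near $p$ and differentiable at $p$, then*

$$\langle\nabla\mu(p),p'-p\rangle\le\langle p^*,p'-p\rangle+\langle x^*,x'-x\rangle\quad\text{for all }(p',x')\in\operatorname{gph}\mathcal F.\tag{2.3}$$

*If in addition $\nabla\mu(p)\ne0$ and $(p^*,x^*)$ satisfies (2.1) at $(p,x)$, then $x^*\ne0$.*

*Proof.* Put $z=(p,x)$ and $z'=(p',x')$. The segment between them is feasible, so as $\lambda\downarrow0$,

$$\mu(p+\lambda(p'-p))\le\varphi(z+\lambda(z'-z))\le\mu(p)+\lambda\langle(p^*,x^*),z'-z\rangle+o(\lambda).$$

This gives (2.3). The point $p$ is interior to $\operatorname{dom}\mathcal F$. Hence, if $x^*=0$, then (2.1) forces $p^*=0$, and (2.3) then forces $\nabla\mu(p)=0$. ∎

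The lemma shows that, for costs in $\mathcal U$, the difficulty studied here does not arise with finitely many constraints.

**Proposition 2.4** (finite and countable systems). *Let $X=\mathbb R^n$ and $\varphi\in\mathcal U$. Suppose that $T$ is finite, or that $T$ is countable and the convex cone generated by the triples $(-c_t^*,a_t^*,b_t)$ is closed (the Farkas–Minkowski property). Then the spurious parameters of the upper condition lie in countably many hyperplanes.*

*Proof.* Let $p$ be spurious, with accepted point $(p,x)$ and upper subgradient $(p^*,x^*)$. By (2.1) and (2.3), both $(-p^*,-x^*)$ and $(\nabla\mu(p)-p^*,-x^*)$ are normal to $\operatorname{gph}\mathcal F$ at $(p,x)$. Under our assumption each normal is a finite combination of active vectors $(-c_t^*,a_t^*)$; see [6, (3.5)]. Thus $(\nabla\mu(p),0)$ lies in the span of these vectors for a finite set $I$ of active indices.

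Let $L_I$ be the affine space on which the constraints indexed by $I$ hold with equality. The nonzero functional $\nabla\mu(p)$ is constant on the projection of $L_I$ to $\mathbb R^m$. This projection is therefore a proper affine subspace containing $p$, and there are only countably many sets $I$. ∎

## 3. Lower bounds for semi-infinite programs

We state two theorems and prove them together. In both, $m,j\ge1$ are arbitrary.

**Theorem 3.1** (lower bound with a concave quadratic cost). *Let $n\ge2$, write $x=(y,\xi)\in\mathbb R^{n-1}\times\mathbb R$, and put $\varphi(p,x)=p_1+\xi-|y|^2$. Suppose that*

$$m-1<s\le m,\qquad s<m-1+\frac{n-1}{\max\{j,2\}}.$$

*Then there is a regular system with $\operatorname{dom}\mathcal F=[0,1]\times\mathbb R^{m-1}$ and $\mu(p)=p_1$ on this set, for which every test of order $j$ for $C^j$ costs has a spurious set of positive $\mathcal H^s$ measure.*

*If $n\ge\max\{4,j+2\}$, the system can be chosen so that every such test accepts $(p,x)$ for all $p\in\operatorname{dom}\mathcal F$ and all $x\in S(p)$. Moreover, these sets $S(p)$ are nonempty, and they are singletons unless $p_1$ is a dyadic rational.*

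**Theorem 3.2** (lower bound with a Lipschitzian cost). *Let $X=\mathbb R^n$ with $n\ge1$, and suppose that $m-1<s\le m$ and $s<m-1+n/j$. For the constraints $0\le p_1\le1$ there is a cost in $\mathcal L$ such that every test of order $j$ for $\mathcal L$ has a spurious set of positive $\mathcal H^s$ measure.*

The first ingredient encodes $p_1$ by a lower-level point in such a way that the decoding map is very flat.

**Lemma 3.3** (Whitney-type coding). *Let $d\ge1$ be an integer, $r>1$, and $0<\sigma\le1$ with $\sigma<d/r$. There are a compact set $Y\subset\mathbb R^d$ and a map $\pi\colon Y\to[0,1]$ such that $0\in\pi(Y)$,*

$$|\pi(v)-\pi(v')|\le\big(|v-v'|/3\big)^{r'}\quad\text{for all }v,v'\in Y\text{ and }0<r'\le r,\tag{3.1}$$

*and the set $(\pi(Y)\cap(0,1))\times\mathbb R^{m-1}$ has positive $\mathcal H^{m-1+\sigma}$ measure. If $\sigma=1$, then $\pi$ is onto, and only dyadic rationals have more than one preimage.*

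*Proof.* Put $\beta=2^{-1/\sigma}\le1/2$ and $\rho=\beta^{d/r}<1/2$. Split each $\omega\in\{0,1\}^{\mathbb N}$ into consecutive blocks $\omega^{(0)},\omega^{(1)},\ldots\in\{0,1\}^d$, and set

$$v(\omega)=\frac{3(1-\rho)}{1-2\rho}\sum_{i\ge0}\rho^i\omega^{(i)},\qquad\pi(v(\omega))=(1-\beta)\sum_{l\ge1}\beta^{l-1}\omega_l.$$

If $\omega$ and $\omega'$ first differ in block $i$, then

$$|v(\omega)-v(\omega')|\ge3\rho^i,\qquad|\pi(v(\omega))-\pi(v(\omega'))|\le\beta^{di}=\rho^{ri}.$$

Thus $\pi$ is well defined on the compact range $Y$ of $v(\cdot)$, and (3.1) holds.

The set $\pi(Y)$ is the two-branch self-similar set of ratio $\beta$. Take the product of its natural probability measure with Lebesgue measure on $[0,1]^{m-1}$. This measure gives mass $O(\delta^{m-1+\sigma})$ to sets of diameter $\delta$, which proves the assertion about Hausdorff measure. For $\sigma=1$, the formula for $\pi$ is the binary expansion. ∎

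The second ingredient turns a coding into linear inequalities. We state it in the generality needed for section 5.

**Lemma 3.4** (realization by a regular system). *Let $A\colon W\to H$ be a bounded linear operator from a Banach space to a Hilbert space. Let $Y\subset Q$ be compact subsets of $H$ with $Y\subset A(W)$, and suppose that*

$$A^{-1}(Q)=\{w\mid\langle g,w\rangle\le1\ \text{ for all }g\in G\}$$

*for a norm compact set $G\subset W^*$. Let $\pi\colon Y\to[0,1]$ satisfy $0\in\pi(Y)$ and $|\pi(v)-\pi(v')|\le(|v-v'|/3)^2$. Put $X=W\times\mathbb R$ and*

$$\varphi(p,w,\xi)=p_1+\xi-|Aw|^2.$$

*Then there is a regular system with the following properties.*

(i) *$\operatorname{dom}\mathcal F=[0,1]\times\mathbb R^{m-1}$, and $\mu(p)=p_1$ on this set.*

(ii) *$S(p)$ contains $S_0(p):=\{(w,|Aw|^2)\mid Aw\in Y,\ \pi(Aw)=p_1\}$, with equality if $\pi$ is onto.*

(iii) *Suppose that $|\pi(v)-\pi(v')|\le C(|v-v'|/3)^r$ on $Y$ for some $C,r>0$. If $(\bar w,\bar\xi)\in S_0(\bar p)$, then $(\bar p,\bar w,\bar\xi)$ is a global minimizer of $\varphi+C|A(w-\bar w)|^r$ on $\operatorname{gph}\mathcal F$.*

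*Proof.* Let $E=\{-1,1\}$ if $\pi$ is onto, and $E=\{-1,0\}$ otherwise. The set

$$T_0:=\{(u,v,\varepsilon)\in Q\times Y\times E\mid|u-v|=\operatorname{dist}(u,Y)\}$$

is compact. The system consists of the inequalities $0\le p_1\le1$, the inequalities $\langle g,w\rangle\le1$ for $g\in G$, and

$$\xi\ge\varepsilon(p_1-\pi(v))+\tfrac12|u-v|^2+2\langle u,Aw\rangle-|u|^2,\qquad(u,v,\varepsilon)\in T_0.\tag{3.2}$$

These inequalities have the form (1.2), with continuous data on a compact metric space. A strong Slater point is obtained by taking $p_1=1/2$, $w=0$, and $\xi$ large. With $y=Aw$, inequality (3.2) reads

$$\xi-|y|^2\ge\varepsilon(p_1-\pi(v))+\tfrac12|u-v|^2-|y-u|^2.\tag{3.3}$$

Let $(p,w,\xi)$ be feasible, so that $y\in Q$. Take $u=y$, and let $v$ be a point of $Y$ nearest to $y$. Then (3.3) gives

$$\varphi(p,w,\xi)\ge p_1+\max_{\varepsilon\in E}\varepsilon(p_1-\pi(v))+\tfrac12\operatorname{dist}(y,Y)^2\ge\max\{p_1,\pi(v)\}.\tag{3.4}$$

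Conversely, let $p_1\in[0,1]$, and suppose that

$$y=Aw\in Y,\qquad\varepsilon(p_1-\pi(y))\le0\quad\text{for both }\varepsilon\in E.\tag{3.5}$$

For $(u,v,\varepsilon)\in T_0$ we have $|u-v|\le|u-y|$, and hence $|y-v|\le2|y-u|$. The right-hand side of (3.3) is therefore at most

$$|\pi(y)-\pi(v)|-\tfrac12|y-u|^2\le\big(\tfrac49-\tfrac12\big)|y-u|^2\le0.$$

Thus $(p,w,|y|^2)$ is feasible and has cost $p_1$.

Condition (3.5) can always be met: choose $\pi(y)=p_1$ if $\pi$ is onto, and $\pi(y)=0$ otherwise. Together with (3.4), this proves (i). By (3.4), every feasible point of cost $p_1$ satisfies (3.5) and $\xi=|y|^2$. This proves (ii).

For (iii), put $\bar y=A\bar w\in Y$. The point $v$ in (3.4) satisfies $|v-\bar y|\le2|y-\bar y|$. Hence

$$\varphi(p,w,\xi)\ge\pi(v)\ge\pi(\bar y)-C|y-\bar y|^r,$$

and $\pi(\bar y)=\bar p_1=\varphi(\bar p,\bar w,\bar\xi)$. ∎

*Proofs of Theorems 3.1 and 3.2.* Put $\sigma=s-m+1$.

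For Theorem 3.1, let $d=n-1$ and choose $r>\max\{j,2\}$ with $\sigma<d/r$. Take $Y$ and $\pi$ from Lemma 3.3. Apply Lemma 3.4 with $W=H=\mathbb R^d$, the identity operator, and a cube $Q\supset Y$ centered at the origin.

Let $\bar x=(\bar y,\bar\xi)\in S_0(\bar p)$. Since $r>j$, the function $\psi=|y-\bar y|^r$ is of class $C^j$, and its derivatives up to order $j$ vanish at $(\bar p,\bar x)$. By Lemma 3.4(iii), this point minimizes $\varphi+\psi$. Any test of order $j$ accepts it for $\varphi+\psi$, and consequently for $\varphi$.

Since $\mu(p)=p_1$, every $p$ with $p_1\in\pi(Y)\cap(0,1)$ is spurious. These parameters have positive $\mathcal H^s$ measure. If $n\ge\max\{4,j+2\}$, we may take $\sigma=1$, and the remaining assertions follow from Lemmas 3.3 and 3.4(ii).

For Theorem 3.2, apply Lemma 3.3 with $d=n$ and with $r>j$ such that $\sigma<d/r$. Define

$$h(x)=\max_{v\in Y}\big[\pi(v)-|x-v|^r\big],\qquad\varphi(p,x)=\max\{p_1,h(x)\}.$$

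Then $\varphi\in\mathcal L$, and $h=\pi$ on $Y$ by (3.1). As $0\in\pi(Y)$, we have $\mu(p)=p_1$ for $p_1\in[0,1]$. If $\bar x\in Y$ and $\bar p_1=\pi(\bar x)$, then $\bar x\in S(\bar p)$, and $(\bar p,\bar x)$ minimizes $\varphi+|x-\bar x|^r$. We conclude as before. ∎

**Remark 3.5** (the multiplier in the example). At a point of $S_0(\bar p)$ in Lemma 3.4, the constraint indexed by $(\bar y,\bar y,-1)$ is active, and its gradient is $-\nabla\varphi$. The Karush–Kuhn–Tucker (KKT) condition [6, (3.15)] thus holds with a single multiplier equal to one. The example owes nothing to the closure operation in the asymptotic condition. Note also that the proof uses requirement (a) of Definition 2.1 only at global minimizers.

**Remark 3.6** (smooth constraint data). For any finite $k$, the systems in Theorem 3.1 can be given $C^k$ data on a cube, whose dimension depends on $k$. Let $K\subset\mathbb R^N$, $N=m+n+1$, be the convex hull of the data triples. Any continuous map of a cube onto $K$ defines a regular system with the same $\mathcal F$, so it suffices to find such a map of class $C^k$.

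Choose an integer $\kappa$ with $2^\kappa>5^k$. Form a tree of cubes in $[0,1]^{\kappa N}$ by repeatedly taking all products of the second and fourth fifths of the edges. Form a second tree by repeatedly dividing the edges of a cube containing $K$ into $2^\kappa$ equal parts. Both trees have branching number $2^{\kappa N}$, so we identify their nodes.

For each node $\nu$, choose $k_\nu\in K$ in its second cube. If that cube misses $K$, use the point $k_{\nu^-}$ of the parent. Let $\chi_\nu$ be rescaled copies of a smooth $[0,1]$-valued bump, equal to one on the first cube of $\nu$, with the supports of siblings disjoint and contained in their parent's cube. Put

$$\Psi=k_{\rm root}+\sum_{\nu\ne{\rm root}}(k_\nu-k_{\nu^-})\chi_\nu.$$

Generation $i$ contributes $O(2^{-\kappa i}5^{ki})$ in $C^k$ norm, so $\Psi\in C^k$. The partial sums by generations take values on segments $[k_{\nu^-},k_\nu]\subset K$. Each point of $K$ is the limit of $k_\nu$ along a branch. Hence the range of $\Psi$ is $K$.

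## 4. Matching upper bounds

In this section $X=\mathbb R^n$, and the system (1.2) is arbitrary.

**Theorem 4.1** (size of spurious sets). *Let $\varphi$ be any real-valued cost. Let $B$ be a set of parameters $p$ such that $\mu$ is finite near $p$ and differentiable at $p$, with $\nabla\mu(p)\ne0$. For each $p\in B$ fix $z(p)=(p,x(p))$ with $x(p)\in S(p)$. Let $r\ge2$ be an integer.*

(i) *Suppose that at each $z(p)$ some upper subgradient satisfies (2.1). Then $\mathcal H^{m-1+(n-1)/2}(B)=0$ if $n\ge2$, and $\mathcal H^m(B)=0$ if $n=1$.*

(ii) *If $n\ge2$ and each $z(p)$ is $r$-stationary with $\widehat\partial^+\varphi(z(p))\ne\emptyset$, then $\mathcal H^{m-1+(n-1)/r}(B)=0$.*

(iii) *If each $z(p)$ is $r$-stationary, then $\mathcal H^{m-1+n/r}(B)=0$.*

(iv) *If $n=1$ and $\mathcal T_1$ accepts each $z(p)$, then $\mathcal H^m(B)=0$.*

We shall split $B$ into countably many pieces to which the following lemma applies.

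**Lemma 4.2** (anisotropic covering). *Let $d\ge1$ and $r\ge2$ be integers, $e\in\mathbb R^m$ a unit vector, $B\subset\mathbb R^m$, and $\zeta\colon B\to\mathbb R^d$. Suppose that*

$$|\langle e,p'-p\rangle|\le\tfrac12|p'-p|+C|\zeta(p')-\zeta(p)|^r\quad\text{for all }p,p'\in B.\tag{4.1}$$

*Then $\mathcal H^s(B)=0$ for $s=m-1+d/r$.*

*Proof.* Put $\ell=m-1$, and let $\alpha(p)\in\mathbb R^\ell$ be the orthogonal projection of $p$ to $e^\perp$. From (4.1) we get

$$|p'-p|\le2|\alpha(p')-\alpha(p)|+2C|\zeta(p')-\zeta(p)|^r.\tag{4.2}$$

Call $(\alpha(p),\zeta(p))$ the *label* of $p$. By countable subadditivity we may assume that all labels lie in one half-open unit cube.

Fix an integer $N\ge2$ and put $\delta_i=N^{-ri}$. Partition the unit cube into cells of generation $i$, with side $\delta_i$ in the first $\ell$ coordinates and side $N^{-i}$ in the last $d$. Each cell has volume $\delta_i^s$ and has $N^{r\ell+d}$ children. By (4.2), parameters whose labels lie in equal or touching cells of generation $i$ are at distance at most $C_1\delta_i$. The constant $C_1$ does not depend on $N$ or $i$.

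Call a cell *full* if each of its children contains a label. Consider a full cell of generation $i$, and group its children into $N^{(r-1)\ell}$ blocks, each an $N\times\dots\times N$ array. Two children in one block are joined by a chain of at most $N$ successively touching children, all containing labels. The parameters labeled in one block therefore form a set of diameter at most

$$C_1N\delta_{i+1}=C_1N^{1-r}\delta_i.$$

The sum of the $s$th powers of these diameters is at most

$$N^{(r-1)\ell}\big(C_1N^{1-r}\delta_i\big)^s=C_1^sN^{-(r-1)d/r}\delta_i^s.$$

The maximal full cells are disjoint and have total volume at most one. Hence the parameters labeled in full cells have $s$-dimensional Hausdorff content at most $C_1^sN^{-(r-1)d/r}$.

A cell that is not full has a child without labels. So the cells of generation $i$ that contain a label and have no full ancestor have total volume at most $(1-N^{-r\ell-d})^i$. The remaining parameters thus have content at most $C_1^s(1-N^{-r\ell-d})^i$ for every $i$, and this tends to zero.

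Letting $N\to\infty$ shows that $B$ has zero content, which is equivalent to $\mathcal H^s(B)=0$. ∎

*Proof of Theorem 4.1.* We use primes for objects attached to $p'$, and write $\Delta p=p'-p$, and similarly for other variables.

(i) For each $p$ choose an upper subgradient $(p^*,x^*)$ satisfying (2.1). By Lemma 2.3, $x^*\ne0$. Split $B$ into $2n$ pieces according to the position and sign of a nonzero coordinate of $x^*$. After a signed permutation of coordinates, we may assume that $x_n^*>0$ throughout. Write

$$x=(y,\xi),\qquad x^*/x_n^*=(y^*,1),\qquad q=p^*/x_n^*,\qquad\gamma=\nabla\mu(p)/x_n^*\ne0.$$

For $p,p'\in B$, inequalities (2.1) and (2.3) give

$$\max\{0,\langle\gamma,\Delta p\rangle\}\le\langle q,\Delta p\rangle+\langle y^*,\Delta y\rangle+\Delta\xi.\tag{4.3}$$

Add this to the same inequality with $p$ and $p'$ exchanged. The terms in $\xi$ cancel, leaving

$$\max\{\langle\gamma,\Delta p\rangle,-\langle\gamma',\Delta p\rangle\}\le-\langle\Delta q,\Delta p\rangle-\langle\Delta y^*,\Delta y\rangle.$$

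As in Minty's parametrization [13], put $\zeta(p)=y^*-y\in\mathbb R^{n-1}$. Then $-\langle\Delta y^*,\Delta y\rangle\le|\Delta\zeta|^2/4$.

Split $B$ further into countably many pieces on which

$$|\gamma-\gamma_0|\le|\gamma_0|/6,\qquad|q-q_0|\le|\gamma_0|/6$$

for fixed rational vectors $\gamma_0\ne0$ and $q_0$. On each piece,

$$|\langle\gamma_0,\Delta p\rangle|\le\tfrac12|\gamma_0||\Delta p|+\tfrac14|\Delta\zeta|^2.$$

For $n\ge2$, apply Lemma 4.2 with $d=n-1$ and $r=2$. For $n=1$ the last term is absent, and we apply it with $d=1$, $r=2$, and $\zeta=0$.

(ii) and (iii). We first reduce to pieces on which

$$|\Delta z|\le K(|\Delta p|+|\Delta\zeta|)\tag{4.4}$$

for a constant $K$ and a map $\zeta$ into $\mathbb R^d$. In case (iii), take $d=n$ and $\zeta=x$.

In case (ii), $r$-stationarity along feasible segments shows that every upper subgradient at $z(p)$ satisfies (2.1). We may therefore use (4.3). Split $B$ so that $|q|$ and $|y^*|$ are bounded by a constant $K_0$ on each piece. Then (4.3) and its counterpart at $p'$ give $|\Delta\xi|\le K_0(|\Delta p|+|\Delta y|)$. Thus (4.4) holds with $d=n-1$ and $\zeta=y$.

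Next split each piece according to a rational vector $g_0\ne0$ and an integer $M$ such that

$$|\mu(\tilde p)-\mu(p)-\langle g_0,\tilde p-p\rangle|\le\tfrac14|g_0||\tilde p-p|\quad\text{if }|\tilde p-p|\le1/M,\tag{4.5}$$

$$\varphi(\tilde z)\ge\mu(p)-M|\tilde z-z(p)|^r\quad\text{if }\tilde z\in\operatorname{gph}\mathcal F,\ |\tilde z-z(p)|\le1/M.\tag{4.6}$$

Finally, subdivide so that the points $z(p)$ of each piece form a set of diameter at most $\eta$, where $0<\eta\le1/M$ and $M(2K)^r\eta^{r-1}\le|g_0|/4$.

Applying (4.6) at two points of a piece gives $|\mu(p')-\mu(p)|\le M|\Delta z|^r$. By (4.4) and (4.5),

$$|\langle g_0,\Delta p\rangle|\le\tfrac14|g_0||\Delta p|+M(2K)^r\big(|\Delta p|^r+|\Delta\zeta|^r\big)\le\tfrac12|g_0||\Delta p|+M(2K)^r|\Delta\zeta|^r.$$

Lemma 4.2 now gives both assertions.

(iv) By (2.2), we can arrange (4.5) together with (4.6) in which the error term is replaced by $\frac14|g_0||\tilde z-z(p)|$. On pieces whose points $z(p)$ form a set of diameter at most $1/M$, we obtain (4.1), and hence (4.2), with $r=1$ and $\zeta=x$. Each piece is thus $\Phi(\Sigma)$, where $\Sigma\subset\mathbb R^m$ is its set of labels and $\Phi$ is Lipschitzian. Extend $\Phi$ to a Lipschitz map on $\mathbb R^m$.

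For $u\in\Sigma$ and $p=\Phi(u)$, condition (2.2) yields

$$\langle\nabla\mu(p),\Phi(u')-\Phi(u)\rangle\ge-o(|u'-u|)\quad\text{as }u'\to u\text{ in }\Sigma.$$

Almost every $u\in\Sigma$ is both a differentiability point of $\Phi$ and a density point of $\operatorname{cl}\Sigma$. At such a point every direction is tangent to $\Sigma$. Hence $D\Phi(u)^{\mathsf T}\nabla\mu(p)=0$, and so $\det D\Phi(u)=0$. A Lipschitz self-map of $\mathbb R^m$ sends null sets, and the set where its Jacobian vanishes, to null sets [11, Chapter 7]. Thus $\Phi(\Sigma)$ is null. ∎

**Corollary 4.3** (exact relation between order and dimension). *Let $m,n,j\ge1$, and let $\mathcal K$ be a class of costs with $C^j\subset\mathcal K\subset\mathcal U$.*

(i) *A selective test of order $j$ for $\mathcal K$ exists if and only if $n\le\max\{3,j+1\}$. For $n\ge2$, the minimum over such tests, selective or not, of the supremum over programs of the Hausdorff dimension of the spurious set is*

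$$\min\Big\{m,\ m-1+\frac{n-1}{\max\{j,2\}}\Big\}.$$

*The upper condition of [6] attains this minimum for $j\le2$ and is selective for $n\le3$.*

(ii) *A selective test of order $j$ for $\mathcal L$ exists if and only if $n\le j$. The corresponding dimension is $\min\{m,\ m-1+n/j\}$.*

*Proof.* Theorems 3.1 and 3.2 give the lower bounds on dimension. With $s=m$, they give the nonexistence statements.

For the converse in (i), use the upper condition and Theorem 4.1(i) if $j\le2$ or $n=1$. Otherwise use $\mathcal T_j$ and Theorem 4.1(ii) with $r=j$.

For (ii), use $\mathcal T_j$ with Theorem 4.1(iii) if $j\ge2$, and with Theorem 4.1(iv) if $j=n=1$. For $j=1$ the dimension bound $m$ is trivial. ∎

**Remark 4.4** (tests valid only for polynomial costs). Restricting the costs to polynomials changes the threshold only slightly. Let $r$ be the least even integer greater than $j$. If $n-1>r$, the proof of Theorem 3.1 works with this $r$ and $\sigma=1$, and $\psi$ is a polynomial. Hence no test of order $j$ for polynomial costs is selective.

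In the other direction, $(j+1)$-stationarity is a test of order $j$ for polynomial costs. By Theorem 4.1 it is selective when $n\le j+2$. These bounds match for odd $j$. For even $j$ we leave the single dimension $n=j+3$ undecided.

**Remark 4.5** (stationarity versus local optimality). One cannot strengthen selectivity to require that almost every accepted parameter be a local minimizer of $\mu$, even for $m=n=1$. Choose a smooth increasing function $\theta$ with $|\theta''|\le2$ whose derivative vanishes in $[0,1]$ exactly on a Cantor set $Z\subset(0,1)$ of positive measure. Describe the convex set $\{x\ge p^2+\theta(p),\ 0\le p\le1\}$ by linear inequalities, and take the cost $x-p^2$.

Then $\mu=\theta$ is strictly increasing on $[0,1]$. For $\bar p\in Z$, the function $\theta(\bar p)-\theta(p)$ vanishes to infinite order at $\bar p$. Adding it to the cost makes the lower-level solution at $\bar p$ globally optimal. Every test of finite order for $C^\infty$ costs therefore accepts that solution.

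## 5. Application to infinite programs

The required order in Corollary 4.3 grows without bound with $n$. In infinite dimensions one program defeats all finite orders at once. The result covers, in particular, the space of continuous functions used for the reservoir model in [6], though not that model's specific constraints.

**Theorem 5.1** (failure of all finite orders). *Let $X$ be any infinite-dimensional Banach space, and let $m=1$. There are a regular system and a continuous concave quadratic cost with the following properties.*

(i) *$\operatorname{dom}\mathcal F=[0,1]$, and on this interval $\mu(p)=p$ and $S(p)\ne\emptyset$.*

(ii) *Every test of finite order for continuous polynomial costs accepts $(p,x)$ for all $p\in[0,1]$ and all $x\in S(p)$.*

*Proof.* Write $X=W\times\mathbb R$, where $W$ is a closed hyperplane. The space $W$ contains a normalized basic sequence $(e_l)_{l\ge1}$ [10, Theorem 1.a.5]. Its coordinate functionals extend to a bounded sequence $(e_l^*)$ in $W^*$.

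For $l\ge1$, let $i(l)$ be the integer $i\ge0$ with $6i^2<l\le6(i+1)^2$. Each value $i$ occurs $12i+6$ times. Put $H=\ell_2$ and

$$Aw=\big(3\cdot4^{-i(l)}\langle e_l^*,w\rangle\big)_l,\qquad Q=\{y\in\ell_2\mid|y_l|\le3\cdot2^{-i(l)}\text{ for all }l\}.$$

Then $A$ is bounded and $Q$ is compact. The set $A^{-1}(Q)$ has the form required in Lemma 3.4, with the norm compact set $G=\{0\}\cup\{\pm2^{-i(l)}e_l^*\mid l\ge1\}$.

For $\omega\in\{0,1\}^{\mathbb N}$, the series $w(\omega)=\sum_l2^{-i(l)}\omega_le_l$ converges absolutely. Define

$$v(\omega)=Aw(\omega)=\big(3\cdot8^{-i(l)}\omega_l\big)_l,\qquad\pi(v(\omega))=\sum_{l\ge1}2^{-l}\omega_l.$$

The range $Y$ of $v(\cdot)$ is a compact subset of $Q\cap A(W)$, and $\pi$ maps it onto $[0,1]$.

Suppose that $\omega$ and $\omega'$ first differ at an index $l$, and put $i=i(l)$. The corresponding points $v,v'\in Y$ satisfy

$$|v-v'|\ge3\cdot8^{-i},\qquad|\pi(v)-\pi(v')|\le2^{-6i^2}=8^{-2i^2}.$$

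Since $2i^2\ge2i$, we have $|\pi(v)-\pi(v')|\le(|v-v'|/3)^2$. Lemma 3.4 therefore provides a system satisfying (i), with $S=S_0$.

Moreover, $ri-2i^2\le r^2/8$ for every $r>0$. Hence

$$|\pi(v)-\pi(v')|\le8^{r^2/8}\big(|v-v'|/3\big)^r.$$

Given an order $j$, choose an even integer $r>j$, and let $(\bar w,\bar\xi)\in S(\bar p)$. By Lemma 3.4(iii), the point $(\bar p,\bar w,\bar\xi)$ becomes a global minimizer when $8^{r^2/8}|A(w-\bar w)|^r$ is added to the cost. This summand is a continuous polynomial whose derivatives up to order $j$ vanish at that point. Definition 2.1 gives (ii). ∎
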